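\documentclass[12pt]{article}
\usepackage{latexsym,amsfonts,amsmath}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\mathrm{Re}\,}

\begin{document}

\title{Stable bridges and other exact limit laws for a class of
irreducible multicolor urns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an irreducible urn, the almost sure limits attached to eigenvalues with
real part above $1/2$ are in general dependent. We ask whether this dependence
can come from a single linear constraint, as it does in the Dirichlet law. For
each $\lambda\in(1/2,1)$ we give irreducible urns and initial compositions for
which the limits are independent stable variables of index $1/\lambda$
conditioned to sum to zero. An operator stable version accommodates any
prescribed Jordan blocks with eigenvalues of modulus below $1$ and real part
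above $1/2$, alongside some auxiliary eigenvalues. We also find an irreducible
three-color urn whose limit has density proportional to $e^{-z^4}$. With two
colors and a second eigenvalue in $(1/2,1)$, by contrast, the moments of the
limit never satisfy a linear recurrence with polynomial coefficients.
\end{abstract}

{\bf Keywords and Phrases:} Urn models, Stable bridge, Operator stable law,
Martingale.

{\bf 2020 Subject classification:} Primary: 60F15; Secondary: 60E07, 60G52,
60C05.

\section{Introduction}

Take an urn with finitely many colors and a stochastic replacement matrix $R$.
Its composition $W_n$ is a row vector of nonnegative real numbers, and $W_0=w$
has total mass $\tau>0$. At trial $n+1$, color $i$ is drawn with probability
$W_{n,i}/(\tau+n)$ and the row $R_i$ is added to the urn. Call an eigenvalue of
$R$ \emph{large} if it differs from $1$ and has real part above $1/2$. If
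$R\Xi=\Xi\Lambda$ and the eigenvalues of $\Lambda$ are large, then
\begin{equation}\label{Z}
Z=\lim_{n\to\infty}W_n\,\Xi\,n^{-\Lambda}
\end{equation}
exists almost surely. For irreducible $R$, Basak and Dasgupta \cite{BD} show
that the other nonprincipal eigenvalues give normal limits independent of $Z$.
They leave the law of $Z$ undetermined, and observe that its components are in
general correlated.

In P\'olya's original urn, $R=I$, the limits are also correlated, but for a
transparent reason: a Dirichlet vector consists of independent gamma variables
conditioned on their sum. Can an irreducible urn behave in this way? That is,
\emph{can its large limits be independent variables from a classical family,
tied together by one linear constraint and nothing else?} We show that they
can, with stable laws in place of gamma laws.

The study of $Z$ goes back to Freedman \cite{Fr}. Janson \cite{J04} and
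Pouyanne \cite{Po} obtain its moments recursively. Chauvin, Pouyanne and
Sahnoun \cite{CPS} treat two colors, and express the characteristic function of
a gamma mixture of $Z$ through the inverse of an Abelian integral. Mailler
\cite{Ma} proves, for any number of colors, that the limit attached to one
Jordan block has a density and is determined by its moments. Explicit densities
are known for triangular urns \cite{FDP,J06} and for some urns with immigration
\cite{PRR}, where the colors do not all communicate. We know of no irreducible
urn for which the density of a large limit, or the joint density of several,
has been given in closed form.

Fix $\lambda\in(1/2,1)$, put $\alpha=1/\lambda\in(1,2)$, and let
$c=(c_1,\dots,c_d)$ be a probability vector with positive entries, $d\ge2$. On
the colors $1,\dots,d,1^*,\dots,d^*$ consider
\begin{equation}\label{R}
R=\begin{pmatrix}\lambda I&(1-\lambda)\one c\\
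(2\lambda-1)I&2(1-\lambda)\one c\end{pmatrix},
\end{equation}
where $\one$ is the column of ones. This matrix is stochastic and irreducible.
It has the simple eigenvalues $1$ and $1-\lambda$, and the eigenvalues
$\lambda$ and $0$ with multiplicity $d-1$ each. For $a\ge0$ and $t>0$ define
$f_{a,t}$ by
\begin{equation}\label{f}
\int_{-\infty}^\infty e^{-sz}f_{a,t}(z)\,dz=s^{-a}e^{ts^\alpha},
\qquad \re s>0.
\end{equation}
Thus $f_{0,t}$ is the density of a centered $\alpha$-stable law without
negative jumps. For $a>0$, $f_{a,t}$ is its convolution with
$z_+^{a-1}/\Gamma(a)$. Our main result for (\ref{R}) is the following.

\begin{theorem}\label{main}
Start the urn (\ref{R}) with mass $\lambda a_k\ge0$ of color $k$ and mass
$(1-\lambda)c_k$ of color $k^*$, so that
$\tau=1-\lambda+\lambda\sum_ka_k$. Then the limits
\[
Z_k=\lim_{n\to\infty}
\frac{W_{n,k}-c_k(W_{n,1}+\dots+W_{n,d})}{\lambda n^\lambda},
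\qquad 1\le k\le d,
\]
exist almost surely. On the hyperplane $z_1+\dots+z_d=0$, with the measure
$dz_1\cdots dz_{d-1}$, they have the joint density
\begin{equation}\label{dens}
\alpha\,\Gamma(\tau)\prod_{k=1}^d f_{a_k,c_k}(z_k).
\end{equation}
In particular, if all $a_k=0$, they are distributed as independent
$\alpha$-stable variables conditioned to sum to zero.
\end{theorem}

In the last case $Z$ is the vector of increments of a stable bridge over
intervals of lengths $c_1,\dots,c_d$. At the endpoint $\lambda=1$, with $a>0$,
equation (\ref{f}) gives $f_{a,t}(z)=(z+t)_+^{a-1}/\Gamma(a)$, and
(\ref{dens}) becomes P\'olya's Dirichlet density translated by $c$.

The matrix (\ref{R}) is related to Marchal's algorithm for growing stable trees
\cite{Mar}. Color the branch points of his tree independently with law $c$.
After division by $\alpha$, the weight of the branch points of color $k$
evolves like $W_{n,k}$, and the weight of the edges like the total starred
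mass. The known relation between degrees and the jumps of a stable excursion
(see \cite{GHS,GH}) therefore suggests another route to the case $a_k=0$. We do
not use it. Also close is the work of Bertoin \cite{Be20}, who obtains a
different bridge with exchangeable increments from Simon's reinforcement
scheme. He remarks that the law of its jumps does not seem to have a simple
expression.

Theorem \ref{main} is proved in the next section. Its smallest instance has
four colors, so we then ask how few colors a closed form needs. Section 3 gives
an explicit three-color law for each $\lambda\in(1/2,1)$. One example, written
with whole balls, is
\begin{equation}\label{quartic}
\begin{pmatrix}6&2&0\\3&2&3\\0&2&6\end{pmatrix},\qquad W_0=(3,0,3).
\end{equation}
Here $(W_{n,1}-W_{n,3})/(12n^{3/4})$ converges almost surely to a variable with
density $2e^{-z^4}/\Gamma(1/4)$. Section 4 shows that no irreducible two-color
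urn has a large limit whose moments satisfy a linear recurrence with polynomial
coefficients, as the moments of this density do. Section 5 returns to the
question of dependence, for distinct eigenvalues, complex eigenvalues and
Jordan blocks. The outcome is theorem \ref{general}.

Our explicit laws concern the urns and initial compositions constructed here.
We do not obtain the law of $Z$ for an arbitrary $R$, nor do we decide whether
two large limits can be exactly independent.

\section{Proof of theorem 1.1}

We first record how the law of $Z$ can be recognized. Below, $\theta$ is a
column vector, $y^v=\prod_iy_i^{v_i}$, and $G$ is a gamma variable of shape
$\tau$ and scale $1$, independent of everything else. The system we have to
solve is
\begin{equation}\label{sys}
\begin{gathered}
-\partial_p\log y_i=y^{R_i},\qquad
y(sp,s^\Lambda\theta)=s^{-1}y(p,\theta)\quad(s>0),\\
\log y(1,\theta)=\Xi\theta+O(|\theta|^2),
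\end{gathered}
\end{equation}
for a vector function $y(p,\theta)$ analytic near $(1,0)$. The second equation
extends $y$ to all $p>0$ and $\theta$ for which $p^{-\Lambda}\theta$ is small.

\begin{lemma}\label{mom}
Let $R$ be any stochastic matrix. Let $\Xi,\Lambda$ be real matrices, with all
eigenvalues of $\Lambda$ of real part above $1/2$. The system (\ref{sys}) has a
solution if and only if $R\Xi=\Xi\Lambda$. In that case the solution is unique,
and the following hold for every initial composition $w$.

(i) The limit (\ref{Z}) exists almost surely. For some $\varepsilon>0$, both
$Ee^{\varepsilon|Z|}$ and $Ee^{\varepsilon|ZG^\Lambda|}$ are finite. For small
complex $\theta$,
\begin{equation}\label{mgf}
E\exp(ZG^\Lambda\theta)=y(1,\theta)^w.
\end{equation}

(ii) Any real random vector that satisfies (\ref{mgf}) for all small purely
imaginary $\theta$ has the same law as $Z$.
\end{lemma}

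For integer urns this is essentially known. The differential system appears in
\cite{FDP,CPS}, and the gamma mixture and polynomial martingales in
\cite{J04,Po}. We need real entries and joint laws, so a proof is included in
the appendix.

\subsection{Main idea of the proof}

We solve (\ref{sys}) for the matrix (\ref{R}), with $\Lambda=\lambda I$, by
using a stable Laplace exponent as a change of variable.

{\bf Step A:} Put
\[
\eta_k=\frac1{\sigma-\theta_k},\qquad
\psi(\sigma,\theta)=\sum_kc_k(\sigma-\theta_k)^\alpha,\qquad
g=\lambda\,\partial_\sigma\psi .
\]
Then
\begin{equation}\label{two}
-\partial_\sigma\log\eta_k=\eta_k,\qquad
\partial_\sigma g=(\alpha-1)\sum_kc_k\eta_k^{2-\alpha}.
\end{equation}
Let $\sigma(p,\theta)$ be the analytic solution of $\psi(\sigma,\theta)=p$ with
$\sigma(1,0)=1$. It satisfies $\partial_p\sigma=\lambda/g$, and through it we
regard $\eta_k$ and $g$ as functions of $(p,\theta)$. The substitution
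$(p,\theta)\to(sp,s^\Lambda\theta)$ multiplies $\sigma,\eta_k,g$ by
$s^\lambda,s^{-\lambda},s^{1-\lambda}$ respectively. It therefore multiplies
\[
x_k=\eta_k^{2-\alpha}/g^2
\]
by $s^{-1}$. In particular $x_k(r,\theta)=r^{-1}+O(r^{-3/2})$ as $r\to\infty$,
uniformly for small $\theta$. We may thus define
\begin{equation}\label{y}
y_k=\eta_k^\alpha,\qquad
y_{k^*}=\frac1p\exp\int_p^\infty\Big(x_k(r,\theta)-\frac1r\Big)dr .
\end{equation}
These functions are analytic, equal $1$ at $(1,0)$, and have the homogeneity
required in (\ref{sys}).

{\bf Step B:} By (\ref{two}) and (\ref{y}),
\begin{gather*}
-\partial_p\log y_k=\eta_k/g,\qquad -\partial_p\log y_{k^*}=x_k,\\
\partial_p\log g=(1-\lambda)\sum_kc_kx_k .
\end{gather*}
So $g\prod_ky_{k^*}^{(1-\lambda)c_k}$ does not depend on $p$. By homogeneity it
is then invariant under $\theta\to s^\Lambda\theta$. Letting $s\to0$ gives
\begin{equation}\label{g}
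\prod_ky_{k^*}^{(1-\lambda)c_k}=1/g .
\end{equation}
Reading off the rows of (\ref{R}), we find
\[
y^{R_k}=y_k^\lambda/g=\eta_k/g,\qquad
y^{R_{k^*}}=y_k^{2\lambda-1}/g^2=x_k .
\]
Hence the differential equations in (\ref{sys}) hold.

{\bf Step C:} Let $\Xi\theta$ be the linear part of $\log y(1,\theta)$. At
$p=1$ we have $\sigma=1+c\theta+O(|\theta|^2)$ and $g=1+O(|\theta|^2)$.
Therefore $(\Xi\theta)_k=\alpha(\theta_k-c\theta)$, and
$\sum_kc_k(\Xi\theta)_{k^*}=0$ by (\ref{g}). The starred part of $W_n$ is
always a multiple of $c$, so
\[
W_n\Xi\theta=\alpha\sum_{k=1}^d\theta_k
\Big(W_{n,k}-c_k\sum_{l=1}^dW_{n,l}\Big).
\]
Lemma \ref{mom} now shows that the limits in theorem \ref{main} exist, and that
\begin{equation}\label{urnside}
E\exp(G^\lambda Z\theta)
=\frac1g\prod_k\eta_k^{a_k}\,\Big|_{\sigma=\sigma(1,\theta)} .
\end{equation}

\subsection{A contour integral}

The next computation turns the right side of (\ref{urnside}) into a bridge. It
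is an analytic form of the classical formula for the resolvent density at zero
of a L\'evy process with jumps of one sign; compare \cite[Chapter VII]{Be96}.
Let $L$ be the line $\re\sigma=1/2$, oriented upwards.

\begin{lemma}\label{res}
Let $\psi$ and $h$ be analytic for $\re\sigma>1/4$ and $|\theta|<\varepsilon$,
with $|\psi-\sigma^\alpha|\le C|\theta||\sigma|$ and $|h|\le C$ there. Let
$\sigma(1,\theta)$ be the root of $\psi=1$ near $1$. For small $\theta$,
\[
\int_0^\infty e^{-x}\,\frac1{2\pi i}\int_Le^{x\psi}h\,d\sigma\,dx
=\frac{h}{\partial_\sigma\psi}\Big|_{\sigma=\sigma(1,\theta)},
\]
and the inner integral converges absolutely for each $x>0$.
\end{lemma}

{\bf Proof.} On $L$ we have $\re\sigma^\alpha\le2^{-\alpha}<1$, by (\ref{f})
with $a=0$. At the two ends of $L$, the ratio
$\re\sigma^\alpha/|\sigma|^\alpha$ tends to $\cos(\pi\alpha/2)<0$. Hence
$\re(1-\sigma^\alpha)\ge2\delta|\sigma|^\alpha$ on $L$ for some $\delta>0$, and
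$\re(1-\psi)\ge\delta|\sigma|^\alpha$ on $L$ for small $\theta$. Since
$\alpha>1$, Fubini's theorem applies, and the double integral equals
\[
\frac1{2\pi i}\int_L\frac{h\,d\sigma}{1-\psi}.
\]
Apply Rouch\'e's theorem on large half discs to the right of $L$. Like
$1-\sigma^\alpha$, the function $1-\psi$ has exactly one zero there, and the
zero is simple. The integrand is $O(|\sigma|^{-\alpha})$ on the arcs. Closing
the contour clockwise gives the result. \hfill$\Box$

\subsection{Completion of proof}

Let $H$ be the hyperplane $\sum z_k=0$. For $x>0$ and imaginary $\theta$ put
\[
Q(x,\theta)=\int_He^{z\theta}\prod_kf_{a_k,c_kx}(z_k)\,dz_1\cdots dz_{d-1}.
\]
This is the value at $0$ of the convolution of the $d$ functions
$e^{(\theta_k-1/2)z}f_{a_k,c_kx}(z)$. By (\ref{f}), each of them is integrable
and has an integrable Fourier transform. Fourier inversion gives
\[
Q(x,\theta)=\frac1{2\pi i}\int_Le^{x\psi}\prod_k\eta_k^{a_k}\,d\sigma .
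\]
Also $f_{a,tx}(z)=x^{\lambda(a-1)}f_{a,t}(x^{-\lambda}z)$, whence
$Q(x,\theta)=x^{\tau-1}Q(1,x^\lambda\theta)$.

Let $\widetilde Z$ have the density $\prod_kf_{a_k,c_k}(z_k)/Q(1,0)$ on $H$.
For small imaginary $\theta$, lemma \ref{res} and (\ref{urnside}) give
\[
\Gamma(\tau)\,Q(1,0)\,E\exp(G^\lambda\widetilde Z\theta)
=\int_0^\infty e^{-x}Q(x,\theta)\,dx
=\lambda\,E\exp(G^\lambda Z\theta).
\]
Taking $\theta=0$ shows that $Q(1,0)=\lambda/\Gamma(\tau)$, which gives the
constant in (\ref{dens}). By lemma \ref{mom}(ii), $\widetilde Z$ and $Z$ have
the same law. \hfill$\Box$

\section{Case of three colors}

Keep $\lambda\in(1/2,1)$, put $\beta=2\lambda-1$, and take $\tau\ge\lambda$.
Consider
\begin{equation}\label{R3}
R=\begin{pmatrix}\lambda&1-\lambda&0\\ \lambda/2&1-\lambda&\lambda/2\\
0&1-\lambda&\lambda\end{pmatrix},\qquad
w=(\lambda/2,\ \tau-\lambda,\ \lambda/2).
\end{equation}
The matrix is irreducible, with eigenvalues $1,\lambda,0$. An urn started from
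one ball of color $2$ reaches this $w$, with $\tau=2$, after its first trial.

Here a different change of variable works. Define $t(p,\theta)$ near $t(1,0)=1$
by
\[
p=t+\frac{\theta^2}{4\beta}\,t^{-\beta},
\]
and put $v=\theta t^{-\lambda}/2$. Then $\partial p/\partial t=1-v^2$ and
$t\,\partial v/\partial t=-\lambda v$. Set
\[
y_1=t^{-1}(1-v)^{-2/\lambda},\qquad y_2=t^{-1},\qquad
y_3=t^{-1}(1+v)^{-2/\lambda}.
\]
Differentiation gives
\begin{align*}
-\partial_p\log y_2&=\frac1{t(1-v^2)}=y^{R_2},\\
-\partial_p\log y_1&=\frac1{t(1-v^2)}\Big(1+\frac{2v}{1-v}\Big)
=\frac1{t(1-v)^2}=y^{R_1},
\end{align*}
and the equation for $y_3$ follows by symmetry. Since
$t(sp,s^\lambda\theta)=s\,t(p,\theta)$, we have solved (\ref{sys}) with
$\Lambda=\lambda$ and $\Xi=\lambda^{-1}(1,0,-1)'$.

Now $y^w=t^{-\tau}/(1-v^2)$. Write $\epsilon=\theta^2/(4\beta)$ and integrate
over a small circle around $1$. For small $\theta$,
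\[
y(1,\theta)^w=\frac1{2\pi i}\oint\frac{s^{-\tau}\,ds}{s-1+\epsilon s^{-\beta}}
=\sum_{k\ge0}\frac{\epsilon^k}{k!}\,
\frac{\Gamma(\tau+2k\lambda)}{\Gamma(\tau+k\beta)} .
\]
The first equality is the residue theorem. The second comes from expanding in
$\epsilon$ and using $k\beta+k=2k\lambda$. Since
$EG^{2k\lambda}=\Gamma(\tau+2k\lambda)/\Gamma(\tau)$, equation (\ref{mgf})
shows that the odd moments of $Z$ vanish and that
\begin{equation}\label{m3}
EZ^{2k}=\frac{\Gamma(\tau)\,\Gamma(k+\frac12)}
{\sqrt\pi\,\beta^k\,\Gamma(\tau+k\beta)} .
\end{equation}

To invert these moments, let $\mu=\tau-\beta/2>0$ and consider the Wright
function
\[
\phi(x)=\sum_{j\ge0}\frac{(-x)^j}{j!\,\Gamma(\mu-\beta j)},
\]
which also occurs for triangular urns \cite[Section 9]{J10}. For $x>0$,
Hankel's formula shows that $r\mapsto r^{\mu-1}\phi(xr^{-\beta})$ has the
Laplace transform $s^{-\mu}e^{-xs^\beta}$. This is completely monotone, so
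$\phi\ge0$ on $(0,\infty)$. Integrating the transform against $x^{b-1}dx$ gives
\[
\int_0^\infty x^{b-1}\phi(x)\,dx=\frac{\Gamma(b)}{\Gamma(\mu+\beta b)},
\qquad b>0 .
\]
With $b=k+1/2$, it follows that $\Gamma(\tau)\sqrt{\beta/\pi}\,\phi(\beta z^2)$
is a probability density with the moments (\ref{m3}).

When $\lambda=\tau=3/4$, the duplication formula reduces (\ref{m3}) to
\[
E(Z/2)^{2k}=\Gamma(\tfrac14+\tfrac k2)/\Gamma(\tfrac14).
\]
These are the even moments of $2e^{-z^4}/\Gamma(1/4)$. By lemma \ref{mom}(i),
the moments of $Z$ determine its law. We have proved

\begin{theorem}\label{three}
For the urn (\ref{R3}) with $1/2<\lambda<1$ and $\tau\ge\lambda$, the almost
sure limit $Z$ of $(W_{n,1}-W_{n,3})/(\lambda n^\lambda)$ has the even moments
(\ref{m3}) and the density $\Gamma(\tau)\sqrt{\beta/\pi}\,\phi(\beta z^2)$. If
$\lambda=\tau=3/4$, then $Z/2$ has the density $2e^{-z^4}/\Gamma(1/4)$.
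\end{theorem}

Multiplying all masses by $8$ in the last case gives (\ref{quartic}).

\section{Case of two colors}

A sequence is called \emph{P-recursive} if it satisfies a nontrivial linear
recurrence with polynomial coefficients. The moments in theorem \ref{three} are
P-recursive for every rational $\lambda$. We show that this cannot happen with
two colors. Let
\[
R=\begin{pmatrix}1-r_1&r_1\\ r_2&1-r_2\end{pmatrix},\qquad
r_1,r_2>0,\qquad \lambda=1-r_1-r_2>\tfrac12 ,
\]
and again put $\alpha=1/\lambda$. Label the colors so that $w_1>0$. Rescaling
$Z$ does not affect P-recursiveness, so we may normalize the eigenvector $\xi$
for $\lambda$ by $\lambda(\xi_1-\xi_2)=1$. For large $p$, lemma \ref{mom} gives
\[
F(p):=y(p,1)^w=p^{-\tau}\Phi(p^{-\lambda}),\qquad
\Phi(\zeta)=\sum_{k\ge0}\frac{\Gamma(\tau+k\lambda)}{\Gamma(\tau)}\,
\frac{EZ^k}{k!}\,\zeta^k .
\]

{\bf Step 1:} We locate infinitely many singularities of $F$, starting from the
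first integral used in \cite{FDP,CPS}. By (\ref{sys}), both $y_1^{-\lambda}$
and $y_2^{-\lambda}$ have derivative $\lambda y_1^{r_2}y_2^{r_1}$. Moreover
$y_i^{-\lambda}=p^\lambda-\lambda\xi_i+o(1)$ as $p\to\infty$. So if
$s=y_1^{-\lambda}$, then $y_2^{-\lambda}=1+s$ and
\[
\frac{dp}{ds}=\alpha\,s^{\alpha r_2}(1+s)^{\alpha r_1},\qquad
F=s^{-\alpha w_1}(1+s)^{-\alpha w_2}.
\]
Along any path of $s$ avoiding $0$ and $-1$ we have $dp/ds\ne0$, so these
formulas continue $F$ analytically as a function of $p$. As $s$ decreases to
$0$ through real values, $p$ tends to a finite limit $p_*$ and $F\to\infty$.

Now move $s$ along a Pochhammer loop, the commutator of loops around $0$ and
$-1$. Both $F$ and $dp/ds$ return to their initial branches. By Pochhammer's
formula for the beta function $B$, the value of $p$ increases by a constant
$\Omega$ with
\[
|\Omega|=4\alpha\sin(\pi\alpha r_1)\sin(\pi\alpha r_2)\,
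B(1+\alpha r_1,1+\alpha r_2).
\]
This is nonzero, since $\alpha r_1$ and $\alpha r_2$ are positive with sum
$\alpha-1<1$. Going round $j$ times and then letting $s$ decrease to $0$ gives
a continuation of $F$ that blows up at $p_*+j\Omega$, for every $j\ge0$.

{\bf Step 2:} The paths in step 1 can be perturbed to avoid $p=0$, except
possibly for one endpoint. So $\Phi$ is not entire. Its radius of convergence
is therefore positive and finite. By Stirling's formula,
$M(\zeta)=\sum_kEZ^k\zeta^k/k!$ is an entire function of order exactly
$1/\lambda$.

Suppose that $(EZ^k)$ is P-recursive. Then $M$ is \emph{D-finite}, meaning that
it satisfies a nontrivial linear differential equation with polynomial
coefficients. A transcendental entire solution of such an equation has rational
order \cite[Chapter IV]{Va}. Hence $\lambda$ is rational, and so
$\Gamma(\tau+k\lambda)$ is P-recursive.

Termwise products of P-recursive sequences are P-recursive, and D-finite
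functions are closed under products and algebraic substitutions \cite{St}. It
follows that $\Phi$, and then $F$, is D-finite. Every continuation of $F$
satisfies the same differential equation, so it can blow up only at the
finitely many zeros of the leading coefficient. This contradicts step 1 and
proves

\begin{theorem}
For an irreducible stochastic $2\times2$ replacement matrix with second
eigenvalue in $(1/2,1)$, and for any initial composition, the moment sequence
of the corresponding limit $Z$ is not P-recursive.
\end{theorem}

\section{General case}

So far each urn has had only one distinct large eigenvalue. To obtain several,
we replace the upper left identity matrix in (\ref{R}) by an arbitrary,
possibly reducible, stochastic $d\times d$ matrix $T$. With $\lambda,\alpha,c$
as in theorem \ref{main}, let
\begin{equation}\label{RT}
R=\begin{pmatrix}\lambda T&(1-\lambda)\one c\\
(2\lambda-1)I&2(1-\lambda)\one c\end{pmatrix},\qquad
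w=(0,\ (1-\lambda)c).
\end{equation}
Every color produces every starred color, and $k^*$ produces $k$, so $R$ is
irreducible. Let $\Xi$ be a real matrix with linearly independent columns such
that $T\Xi=\Xi K$, where every eigenvalue of $K$ has real part above
$\alpha/2$. These real parts are at most $1$. Put $\Lambda=\lambda K$.

The relevant linear combinations are the columns of a matrix $\widehat\Xi$
satisfying
\begin{equation}\label{lift}
R\widehat\Xi=\widehat\Xi\Lambda,\qquad
\widehat\Xi_k-\alpha\Xi_k\ \text{ is the same row for all }1\le k\le d .
\end{equation}
Existence will come out of the calculation below. For uniqueness, let $U$ be
the plane of column vectors that are constant on the unstarred colors and
constant on the starred colors. It is invariant under $R$, with eigenvalues $1$
and $1-\lambda$. The difference of two solutions of (\ref{lift}) has equal
unstarred rows. Since $\Lambda$ is invertible, the starred rows of the first
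equation then put its columns in $U$. Neither $1$ nor $1-\lambda$ is an
eigenvalue of $\Lambda$, so the difference vanishes.

\subsection{The operator stable law}

Let $V_k$ be the limit supplied by lemma \ref{mom} for $(T,\Xi,K)$, starting
from mass $2-\alpha$ of color $k$ alone. Define a measure $\nu_k$ by
\[
\int\varphi\,d\nu_k=\frac1{\Gamma(-\alpha)}\int_0^\infty
E\,\varphi(x,V_kx^K)\,\frac{dx}{x^{1+\alpha}} .
\]
We have $\|x^K\|=O(x^b)$ at $0$ for some $b>\alpha/2$, and
$\|x^K\|=O(x^{b'})$ at infinity for some $b'<\alpha$. Hence
$\int\min(|u|,|u|^2)\,\nu_k(du)<\infty$. Let $(S(t),A(t))$ be the centered
L\'evy process with L\'evy measure $\sum_kc_k\nu_k$ and no Gaussian part. Write
$(S,A)$ for its value at time $1$.

For $\re\sigma\ge0$ and imaginary $\theta$ we have
$Ee^{-\sigma S+A\theta}=e^{\psi(\sigma,\theta)}$, where
\begin{equation}\label{psi}
\psi(\sigma,\theta)=\sum_k\frac{c_k}{\Gamma(-\alpha)}\int_0^\infty
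E\big[e^{-\sigma x+V_kx^K\theta}-1+\sigma x-V_kx^K\theta\big]
\frac{dx}{x^{1+\alpha}} .
\end{equation}
A change of variable gives $\psi(s\sigma,s^K\theta)=s^\alpha\psi(\sigma,\theta)$.
Thus $(S(t),A(t))$ has the law of $(t^\lambda S,At^\Lambda)$, and $(S,A)$ is
operator stable.

To check the hypothesis of lemma \ref{res}, write $v=V_kx^K\theta$ and split
the bracket in (\ref{psi}) as
\[
(e^{-\sigma x}-1+\sigma x)+(e^{-\sigma x}-1)v+e^{-\sigma x}(e^v-1-v).
\]
Let $\re\sigma>1/4$, and allow complex $\theta$ with $|\theta|<\varepsilon$.
The first term contributes $\sigma^\alpha$. The second contributes
$O(|\theta||\sigma|)$, because $|e^{-\sigma x}-1|\le C|\sigma|\min(1,x)$ and
$b>\alpha-1$. The contribution of the third is at most a constant times
\[
|\theta|^2\sum_k\int_0^\infty e^{-x/4}
E\big[|V_kx^K|^2e^{\varepsilon|V_kx^K|}\big]\frac{dx}{x^{1+\alpha}} .
\]
For small $\varepsilon$ this is finite, by the two exponential moments in lemma
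\ref{mom}(i). On $(0,1)$ use that of $V_k$ together with $2b>\alpha$. On
$(1,\infty)$ use that of its gamma mixture, after substituting $x=4x'$. So
$\psi$ extends analytically to this region and satisfies the bound in lemma
\ref{res}.

\subsection{The differential system}

Let $\eta(\sigma,\theta)$ be the solution of (\ref{sys}) for $(T,\Xi,K)$, and
again put $g=\lambda\,\partial_\sigma\psi$. Differentiate (\ref{psi}) twice in
$\sigma$. Equation (\ref{mgf}) for the $V_k$, the homogeneity of $\eta$, and
the identity $\Gamma(2-\alpha)=\alpha(\alpha-1)\Gamma(-\alpha)$ give the second
of the relations
\[
-\partial_\sigma\log\eta_k=\eta^{T_k},\qquad
\partial_\sigma g=(\alpha-1)\sum_kc_k\eta_k^{2-\alpha},
\]
valid near $(1,0)$. They take the place of (\ref{two}).

Define $\sigma(p,\theta)$, $x_k$ and $y$ exactly as in step A. The
homogeneities are the same as there, and (\ref{g}) follows as before.
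Consequently
\[
-\partial_p\log y_k=\eta^{T_k}/g=y^{R_k},\qquad
-\partial_p\log y_{k^*}=\eta_k^{2-\alpha}/g^2=y^{R_{k^*}} .
\]
Thus $y$ solves (\ref{sys}) for the matrix (\ref{RT}), and $y^w=1/g$. Write
$\widehat\Xi\theta$ for the linear part of $\log y(1,\theta)$. We have
\[
\log y_k(1,\theta)=\alpha\Xi_k\theta-\alpha\log\sigma(1,\theta)+O(|\theta|^2),
\]
and lemma \ref{mom} gives $R\widehat\Xi=\widehat\Xi\Lambda$. So $\widehat\Xi$
satisfies (\ref{lift}).

\subsection{Conditioning}

Let $x>0$, and let $\theta$ be small and imaginary. The finite complex measure
$E[e^{-S(x)/2+A(x)\theta};S(x)\in ds]$ has an integrable Fourier transform, by
lemma \ref{res}. Hence $E[e^{A(x)\theta};S(x)\in ds]$ has a continuous density,
whose value at $0$ is
\[
Q(x,\theta)=\frac1{2\pi i}\int_Le^{x\psi}\,d\sigma .
\]
By scaling, a continuous density exists for every imaginary $\theta$, and its
value at $0$ satisfies $Q(x,\theta)=x^{-\lambda}Q(1,x^\Lambda\theta)$. Lemma
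\ref{res} with $h=1$ gives, for small imaginary $\theta$,
\begin{equation}\label{last}
\int_0^\infty e^{-x}x^{-\lambda}Q(1,x^\Lambda\theta)\,dx
=\lambda\,y(1,\theta)^w .
\end{equation}
In particular $Q(1,0)=\lambda/\Gamma(1-\lambda)>0$.

As $\delta\downarrow0$, the conditional expectation
$E[e^{A\theta}\mid|S|<\delta]$ tends to $Q(1,\theta)/Q(1,0)$, which is
continuous at $\theta=0$. By L\'evy's continuity theorem the conditional laws
converge. Their limit is what we call the law of $A$ given $S=0$. Since
$\tau=1-\lambda$, equation (\ref{last}) says that this law satisfies
(\ref{mgf}). By lemma \ref{mom}(ii) it is the law of
$\lim_nW_n\widehat\Xi n^{-\Lambda}$.

\subsection{Prescribed Jordan blocks}

Suppose that $T$, $\Xi$ and $K$ are block diagonal, with $r$ matching blocks.
The urn with matrix $T$ never leaves the block in which it starts, so $V_k$
vanishes outside the block of $k$. Splitting the L\'evy measure by blocks, we
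get
\[
S=S_1+\dots+S_r,\qquad A=(A_1,\dots,A_r),
\]
where the pairs $(S_j,A_j)$ are \emph{independent} and operator stable. The
L\'evy measure of the $j$-th pair is the sum of $c_k\nu_k$ over the $j$-th
block.

Finally, let $\Lambda_1,\dots,\Lambda_r$ be real square matrices with
eigenvalues in $\{\mu:|\mu|<1,\ \re\mu>1/2\}$. Choose $\lambda<1$ larger than
all their spectral radii, and put $K_j=\alpha\Lambda_j$. In a suitable norm on
row vectors, $K_j$ is a strict contraction. A polytope $P_j$ close enough to
the unit ball therefore satisfies $P_jK_j\subset P_j$. Let the rows of
$\Xi^{(j)}$ be the vertices of $P_j$. Writing the image of each vertex as a
convex combination of vertices gives a stochastic matrix $T^{(j)}$ with
$T^{(j)}\Xi^{(j)}=\Xi^{(j)}K_j$.

Use these matrices as the blocks. The columns of $\Xi$ are linearly
independent, and their span does not contain $\one$, since $1$ is not an
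eigenvalue of $K$. By (\ref{lift}), the columns of $\widehat\Xi$ are linearly
independent as well. We collect what has been shown.

\begin{theorem}\label{general}
{\bf 1.} Take the urn and initial composition (\ref{RT}). Suppose that
$T\Xi=\Xi K$, where $\Xi$ has linearly independent columns and the eigenvalues
of $\Lambda=\lambda K$ have real part above $1/2$. Let $\widehat\Xi$ be given
by (\ref{lift}). Then the almost sure limit of $W_n\widehat\Xi n^{-\Lambda}$
has the law of $A$ given $S=0$, where $(S,A)$ is the operator stable vector
with exponent (\ref{psi}).

{\bf 2.} Let $\Lambda_1,\dots,\Lambda_r$ be real square matrices whose
eigenvalues have modulus below $1$ and real part above $1/2$. There is an
irreducible urn of the form (\ref{RT}), and there are matrices
$\widehat\Xi^{(j)}$ with jointly linearly independent columns, such that
$R\widehat\Xi^{(j)}=\widehat\Xi^{(j)}\Lambda_j$ and the following holds. The
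limits $Z_j=\lim_nW_n\widehat\Xi^{(j)}n^{-\Lambda_j}$ have the joint law of
\[
(A_1,\dots,A_r)\quad\text{given}\quad S_1+\dots+S_r=0,
\]
where the $(S_j,A_j)$ are the independent operator stable pairs constructed
above.
\end{theorem}

The urn in part 2 generally has further large eigenvalues. In particular it has
$\lambda$ itself when $r\ge2$. If the prescribed eigenvalues $\mu_j$ are real
and the blocks are one-dimensional, $4r$ colors suffice. With
$\rho_j=\mu_j/\lambda$, one can take
\[
T^{(j)}=\begin{pmatrix}\rho_j&1-\rho_j\\0&1\end{pmatrix},\qquad
\Xi^{(j)}=\begin{pmatrix}1\\0\end{pmatrix}.
\]
The nonzero $V_k$ then have the generalized Mittag-Leffler laws of triangular
urns \cite{FDP,J06}, so the L\'evy measures are explicit.

\section{Appendix}

We prove lemma \ref{mom}. Let $D=(\Lambda\theta)\cdot\nabla_\theta$, so that
$s^Df(\theta)=f(s^\Lambda\theta)$. On writing
$y(p,\theta)=p^{-1}\exp u(p^{-\Lambda}\theta)$, the system (\ref{sys}) becomes
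\begin{equation}\label{u}
Du=e^{Ru}-\one,\qquad u=\Xi\theta+O(|\theta|^2),
\end{equation}
with the exponential taken componentwise. Let $u^{(k)}$ be the homogeneous part
of degree $k$. In degree $1$, (\ref{u}) says that $\Xi\Lambda=R\Xi$. In degree
$k\ge2$ it says that $(D-R)u^{(k)}$ is the part of degree $k$ of
$e^{Ru}-\one-Ru$. This involves only $u^{(1)},\dots,u^{(k-1)}$.

Choose $b>1/2$ and a norm with $|e^{-t\Lambda}\theta|\le e^{-bt}|\theta|$ for
$t\ge0$. Give a vector of homogeneous polynomials the norm $\|\cdot\|$ equal to
the largest modulus of a component on the complex unit ball. In degree $k\ge2$,
\[
(D-R)^{-1}f=\int_0^\infty e^{tR}f(e^{-t\Lambda}\theta)\,dt ,
\]
and this operator has norm at most $C=1/(2b-1)$. So (\ref{u}) has a unique
formal solution. The series $\sum_k\|u^{(k)}\|x^k$ is majorized by the solution
of
\[
U=\|u^{(1)}\|\,x+C(e^U-1-U),\qquad U(0)=0,
\]
which is analytic at $0$. Hence $u$ converges near $0$.

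Let $P_k(w;\theta)$ be the part of degree $k$ of $e^{wu(\theta)}$. By
(\ref{u}), $(\tau+D)P_k(w)=\sum_iw_iP_k(w+R_i)$. If $\mathcal F_n$ denotes the
history of the first $n$ trials, this gives
\[
E\{P_k(W_{n+1})\mid\mathcal F_n\}=\Big(1+\frac D{\tau+n}\Big)P_k(W_n).
\]
On homogeneous polynomials of degree $k$ define
\[
B_\tau f(\theta)=Ef(G^\Lambda\theta),\qquad\text{that is,}\qquad
B_\tau=\Gamma(\tau+D)/\Gamma(\tau).
\]
This operator is invertible, $B_{\tau+1}=(1+D/\tau)B_\tau$, and
$n^{-D}B_{\tau+n}\to I$. Therefore $B_{\tau+n}^{-1}P_k(W_n)$ is a martingale,
and
\begin{equation}\label{lim}
EP_k(W_n;n^{-\Lambda}\theta)\longrightarrow B_\tau^{-1}P_k(w;\theta).
\end{equation}

Put $Z_n=W_n\Xi n^{-\Lambda}$ and fix a real $\theta$. For $j\ge2$ there is a
deterministic bound $W_nu^{(j)}(n^{-\Lambda}\theta)=O(n^{1-jb})$, which tends
to $0$. Consequently
\[
P_k(W_n;n^{-\Lambda}\theta)=\frac{(Z_n\theta)^k}{k!}
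+\sum_{j\le k-2}\epsilon_{n,j}(Z_n\theta)^j ,
\]
where the $\epsilon_{n,j}$ are bounded by deterministic sequences tending to
$0$. By (\ref{lim}) and induction on even $k$, all moments of $Z_n$ are
bounded.

For $k=1$ the martingale differs from $Z_n$ by a deterministic matrix factor
tending to $I$. So $Z_n$ converges almost surely, and in every $L^q$, to some
$Z$. Passing to the limit in (\ref{lim}) and applying $B_\tau$ gives
\begin{equation}\label{Pk}
E(ZG^\Lambda\theta)^k/k!=P_k(w;\theta).
\end{equation}
The sum of these terms over even $k$ converges for small $\theta$. Hence
$|ZG^\Lambda|$ has an exponential moment, and (\ref{mgf}) follows. Restricting
to the event $1\le G\le2$, which is independent of $Z$, shows that $|Z|$ has an
exponential moment too. This proves (i).

For (ii), suppose that $\widetilde Z$ satisfies (\ref{mgf}) for small imaginary
$\theta$. The characteristic function of $\widetilde ZG^\Lambda$ is then smooth
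near $0$. So this vector has all moments, and they are given by (\ref{Pk}).
Restricting again to $1\le G\le2$ shows that $\widetilde Z$ has all moments.
Since $B_\tau$ is invertible, they equal those of $Z$, and by (i) they
determine the law. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{BD} Basak, G. K. and Dasgupta, A. (2005). Central limit theorems for a
class of irreducible multicolor urn models. arXiv preprint.

\bibitem{Be96} Bertoin, J. (1996). \emph{L\'evy Processes}. Cambridge
University Press.

\bibitem{Be20} Bertoin, J. (2020). How linear reinforcement affects Donsker's
theorem for empirical processes. arXiv:2005.11986.

\bibitem{CPS} Chauvin, B., Pouyanne, N. and Sahnoun, R. (2011). Limit
distributions for large P\'olya urns. \emph{Ann. Appl. Probab.} {\bf 21}, 1--32.

\bibitem{FDP} Flajolet, P., Dumas, P. and Puyhaubert, V. (2006). Some exactly
solvable models of urn process theory. \emph{DMTCS Proc.} {\bf AG}, 59--118.

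\bibitem{Fr} Freedman, D. A. (1965). Bernard Friedman's urn. \emph{Ann. Math.
Statist.} {\bf 36}, 956--970.

\bibitem{GHS} Goldschmidt, C., Haas, B. and S\'enizergues, D. (2018). Stable
graphs: distributions and line-breaking construction. arXiv:1811.06940.

\bibitem{GH} Goldschmidt, C. and Hill, L. (2025). The stable trees revisited.
arXiv:2512.17533.

\bibitem{J04} Janson, S. (2004). Functional limit theorems for multitype
branching processes and generalized P\'olya urns. \emph{Stochastic Process.
Appl.} {\bf 110}, 177--245.

\bibitem{J06} Janson, S. (2006). Limit theorems for triangular urn schemes.
\emph{Probab. Theory Related Fields} {\bf 134}, 417--452.

\bibitem{J10} Janson, S. (2010). Moments of Gamma type and the Brownian
supremum process area. arXiv:1002.4135.

\bibitem{Ma} Mailler, C. (2014). Describing the asymptotic behaviour of
multicolour P\'olya urns via smoothing systems analysis. arXiv:1407.2879.

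\bibitem{Mar} Marchal, P. (2008). A note on the fragmentation of a stable tree.
\emph{DMTCS Proc.} {\bf AI}, 489--499.

\bibitem{PRR} Pek\"oz, E., R\"ollin, A. and Ross, N. (2016). P\'olya urns with
immigration at random times. arXiv:1607.03211.

\bibitem{Po} Pouyanne, N. (2008). An algebraic approach to P\'olya processes.
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 44}, 293--323.

\bibitem{St} Stanley, R. P. (1980). Differentiably finite power series.
\emph{European J. Combin.} {\bf 1}, 175--188.

\bibitem{Va} Valiron, G. (1923). \emph{Lectures on the General Theory of
Integral Functions}. Privat, Toulouse.

\end{thebibliography}

\end{document}
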